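\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\osc}{osc}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathcal T}
\newcommand{\Ei}{\mathcal E_i^0}
\newcommand{\dd}{\delta^\dagger}

\title{A short proof of the BDDC convergence bound for composite DG discretizations of the two-dimensional cardiac cell-by-cell model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the bound of Huynh, Chegini, Pavarino, Weiser and Scacchi for a Balancing Domain Decomposition by Constraints (BDDC) preconditioner for the cardiac cell-by-cell model. The setting is theirs: two dimensions, shape-regular subdomains with constant conductivities, linear elements on quasi-uniform meshes that need not match, vertex constraints and $\rho$-scaling. Two elementary averaging arguments replace the fractional Sobolev norms, the trace and extension theorems and the edge lemma. The resulting bound implies the original one and has one logarithm less in the term that depends on the time step.
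\end{abstract}

\section{Introduction}

This work gives an elementary proof of the convergence bound for a BDDC preconditioner \cite{Doh} applied to composite Discontinuous Galerkin (DG) discretizations of the cardiac cell-by-cell model. In this model, also called the EMI model \cite{EMI}, every cell carries its own potential, and neighboring potentials are coupled only through their jump across the membrane.

Huynh, Chegini, Pavarino, Weiser and Scacchi \cite{HCPWS} constructed the preconditioner in two dimensions, with vertex constraints and $\rho$-scaling. Their main result \cite[Lemma~4]{HCPWS} concerns shape-regular subdomains of size at most $H$ and quasi-uniform meshes of size $h$. It bounds the projection operator $P_D$ of the method by
\begin{equation}\label{eq:source}
|P_Du|_{S'}^2\le C\Big(1+\frac{2\sigma_M\tau}{C_mh}\Big)L^2\,|u|_{S'}^2,
\qquad L:=1+\log\frac Hh,
\end{equation}
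where $\tau$ is the time step, $C_m$ the membrane capacitance and $\sigma_M$ the largest conductivity. In the same setting we prove \eqref{eq:source} with the smaller factor $CL\,(L+\sigma_M\tau/(C_mh))$.

The proof in \cite{HCPWS} passes through the spaces $H^{1/2}$ and $H^{1/2}_{00}$. It imports the trace theorem for discrete harmonic functions, Widlund's edge lemma \cite{Wid}, and an estimate of Dryja, Galvis and Sarkis \cite[proof of Lemma~4.5]{DGS} for the duplicated unknowns. Related DG analyses are \cite{ST}, for isogeometric elements, and \cite{Goe}, for the three-dimensional model with more primal constraints; a mixed discretization is studied in \cite{CKPZ}. For conforming elements, the $L^2$ bound goes back to \cite{BPS,MT}. A detailed account for triangular subdomains is given in \cite{LBVM}, and irregular subdomains are treated in \cite{KRW} by a discrete Sobolev inequality, cutoff functions and an extension theorem.

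Our argument measures a function $g$ on an edge by the mass $\int m$ of a density $m\ge0$ such that, roughly,
\[
|g(b)-g(a)|^2\le\int_a^b m\qquad\text{for }a<b .
\]
Restricting a finite element function to an edge costs a factor $L$ in this measure (Lemma~\ref{lem:trace}), and extending it back costs another (Lemma~\ref{lem:ext}). The measure involves only point values. Hence the condition at the vertices needs no separate norm or cutoff function, nonmatching meshes need no projection, and the membrane jump just adds a term to $m$.

The ingredients have classical antecedents. The densities $m$ are the control functions of the theory of quadratic variation \cite{FV}, and our two lemmas are discrete relatives of Peetre's embeddings $B^{1/2}_{2,1}\subset V_2\subset B^{1/2}_{2,\infty}$ \cite{Pee}. Lemma~\ref{lem:trace} is a localized discrete Sobolev inequality, close to Yserentant's interpolation estimate \cite{Yse}, and is proved by the length--area method. The extension by averages is Gagliardo's \cite{Gag}; see \cite{BDT} for a discrete lifting theory. What we contribute is their combination into a direct proof, which assumes none of these results.

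Sections~\ref{sec:model} and~\ref{sec:bddc} recall the model and the preconditioner and prove the two lemmas. Section~\ref{sec:bound} contains the main bound, and Section~\ref{sec:concl} some final comments.

\section{The cell-by-cell model}\label{sec:model}

Let the polygonal domain $\Omega\subset\R^2$ be partitioned into connected Lipschitz polygons: the extracellular space $\Omega_0$ and the cells $\Omega_1,\dots,\Omega_N$. If the closures of two of them meet, they do so in a vertex or in an \emph{edge} $E_{ij}=E_{ji}$. An edge is a polygonal arc with two endpoints, and need not be straight. We write $\Ei$ for the set of $j$ such that $E_{ij}$ is an edge, and $\Gamma_i$ for the union of these edges. With constant conductivities $\sigma_i>0$, the potentials solve
\[
-\dive(\sigma_i\nabla u_i)=0\ \text{ in }\Omega_i,\qquad
-\sigma_i\partial_{n_i}u_i=C_m\partial_t(u_i-u_j)+F(u_i-u_j)\ \text{ on }E_{ij},
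\]
with no flux through $\partial\Omega$. The current $F$ is treated explicitly in time and does not enter the system matrix.

Each $\Omega_i$ has a conforming mesh $\T_i$ of closed triangles, each of diameter at most $h$ and containing a disc of radius $ch$. The endpoints of $E_{ij}$ are nodes of both $\T_i$ and $\T_j$; otherwise the meshes need not match. Let $V_i$ be the space of continuous piecewise linear functions on $\T_i$. A time step of length $\tau$ leads to a symmetric system on $V_0\times\dots\times V_N$ with the quadratic form
\[
\sum_{i=0}^N\Big(\tau\sigma_i|u_i|_{H^1(\Omega_i)}^2+\frac{C_m}2\sum_{j\in\Ei}\|u_i-u_j\|_{L^2(E_{ij})}^2\Big).
\]
We let $H\ge h$ be any upper bound for the diameters of the edges, for instance the largest subdomain diameter as in \cite{HCPWS}.

\section{BDDC, spaces, scaling}\label{sec:bddc}

\subsection{Dual-primal spaces}

Following \cite{DGS,HCPWS}, a local unknown is a tuple $u_i=(u_{i,i},\{u_{i,j}\}_{j\in\Ei})$. Here $u_{i,i}\in V_i$, and $u_{i,j}$ is a copy of the neighboring potential, taken in the trace space of $V_j$ on $E_{ij}$. Its energy is
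\[
d_i(u_i,u_i)=\tau\sigma_i|u_{i,i}|_{H^1(\Omega_i)}^2+\frac{C_m}2\sum_{j\in\Ei}\|u_{i,i}-u_{i,j}\|_{L^2(E_{ij})}^2 .
\]
The interface space $W(\Gamma')$ consists of the families $u=\{u_i\}$ in which only the values of $u_{i,i}$ on $\Gamma_i$ and the copies $u_{i,j}$ are retained. The local Schur complements $S_i'$ define the seminorm
\begin{equation}\label{eq:min}
|u|_{S'}^2=\sum_{i=0}^N|u_i|_{S_i'}^2,\qquad |u_i|_{S_i'}^2=\min d_i(u_i,u_i),
\end{equation}
where the minimum is over all extensions of $u_{i,i}$ from $\Gamma_i$ to a function in $V_i$.

The subspace $\widetilde W(\Gamma')$ is defined by the vertex constraints
\begin{equation}\label{eq:primal}
u_{i,i}=u_{j,i}\quad\text{at both endpoints of }E_{ij},\qquad\text{for all $i$ and all }j\in\Ei .
\end{equation}
Requiring $u_{i,i}=u_{j,i}$ on all of $E_{ij}$ gives the assembled space $\widehat W(\Gamma')$.

\subsection{BDDC preconditioner}

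The $\rho$-scaling weight of the neighbor $j$ on $E_{ij}$ is $\dd_{ij}=\sigma_j/(\sigma_i+\sigma_j)$. It satisfies
\begin{equation}\label{eq:weights}
\sigma_i(\dd_{ij})^2\le\min\{\sigma_i,\sigma_j\}.
\end{equation}
For $u\in\widetilde W(\Gamma')$, the function $v=P_Du$ is given on $E_{ij}$ by
\begin{equation}\label{eq:PD}
v_{i,i}=\dd_{ij}(u_{i,i}-u_{j,i}),\qquad v_{i,j}=\dd_{ij}(u_{i,j}-u_{j,j}).
\end{equation}
Both components vanish at the endpoints, by \eqref{eq:primal}. The averaging operator $E_D=I-P_D$ projects $\widetilde W(\Gamma')$ onto $\widehat W(\Gamma')$. Let $\widetilde S$ and $\widehat S$ be the operators of the form \eqref{eq:min} on these two spaces. Since $\Omega$ is connected, their kernels consist of the global constants, which $E_D$ preserves. Modulo constants, the preconditioner for $\widehat S$ is
\[
M_{\rm BDDC}^{-1}=E_D\widetilde S^{-1}E_D^T .
\]

\subsection{Technical results}

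We use the shape regularity of the subdomains only in the following form. For an edge $E=E_{ij}$ of length $\ell$, fix an arclength parametrization $\gamma:[0,\ell]\to E$, the same for both sides, and regard functions on $E$ as functions on $[0,\ell]$. Let $Q=[0,\ell]^2$, and let $\Sigma$ be the union of its closed left, right and top sides.

\begin{definition}\label{def:collar}
A \emph{collar} of $E_{ij}$ in $\Omega_i$ is a $\Lambda$-bi-Lipschitz embedding $\Phi:Q\to\overline\Omega_i$ with $\Phi(s,0)=\gamma(s)$, such that $\Phi(Q\setminus\Sigma)$ is relatively open in $\overline\Omega_i$ and meets $\partial\Omega_i$ only in $E_{ij}$. We denote by $\T_{ij}$ the set of elements of $\T_i$ that meet $\Phi(Q)$, and by $\omega_{ij}$ their union. The partition is \emph{$\Lambda$-regular} if every edge has a collar on each side, and each element of $\T_i$ belongs to at most $\Lambda$ of the sets $\T_{ij}$.
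\end{definition}

\begin{remark}\label{rem:collar}\rm
Shape-regular partitions are $\Lambda$-regular with a uniform $\Lambda$. Here shape regularity has its usual meaning: scaled to unit diameter, the subdomains are uniformly Lipschitz, and their edges, including the arcs on $\partial\Omega$, have lengths comparable to one. The number of edges of a subdomain is then bounded, and so is the overlap.

If $E$ is a side of a shape-regular triangle in $\overline\Omega_i$ with opposite vertex $x_0$, take $\Phi(s,y)=\gamma(s)+\frac y{2\ell}(x_0-\gamma(s))$. In general the standard collar of a Lipschitz domain applies. Glue the inward directions of the Lipschitz charts by a partition of unity. This gives a Lipschitz field $\nu$ on $\partial\Omega_i$, of length comparable to one, such that short boundary chords from $x$ make an angle bounded below with $\pm\nu(x)$. The map $G(x,y)=x+\varepsilon y\nu(x)$ satisfies
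\[
G(x,y)-G(x',y')=(x-x')+\varepsilon(y-y')\nu(x)+O(\varepsilon|x-x'|).
\]
So, for a small fixed $\varepsilon$, it is bi-Lipschitz on $\partial\Omega_i\times[-\ell,\ell]$. It is therefore open for $|y|<\ell$, and it sends $y>0$ inside and $y<0$ outside $\Omega_i$. Since the rest of the boundary curve has length comparable to one, $\gamma$ is bi-Lipschitz, and $\Phi(s,y)=G(\gamma(s),y)$ is a collar.
\end{remark}

From now on the partition is $\Lambda$-regular, and the constants in $\lesssim$ and $\sim$ depend only on $\Lambda$ and $c$. In particular $\ell\lesssim H$. For $K\in\T_{ij}$, the set $\widehat K=\Phi^{-1}(K)\subset Q$ has diameter at most $\Lambda h$. We write $\osc_A f=\sup_Af-\inf_Af$. For a linear function $w$ on an element $K$,
\begin{equation}\label{eq:element}
|w|_{H^1(K)}^2\sim h^2|\nabla w|^2\sim(\osc_Kw)^2 .
\end{equation}
A \emph{density} is a nonnegative integrable function on $\R$ that vanishes outside $[0,\ell]$.

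\begin{lemma}[Restriction]\label{lem:trace}
For every $w\in V_i$ there is a density $m_w$ with $\int m_w\lesssim|w|_{H^1(\omega_{ij})}^2$ such that, on $E_{ij}$,
\[
|w(b)-w(a)|^2\lesssim L\int_a^b m_w\qquad\text{for all }0\le a<b\le\ell .
\]
\end{lemma}

\begin{proof}
Let $I_K$ be the projection of $\widehat K$ on the first axis, and set
\[
m_w=\frac1h\sum_{K\in\T_{ij}}|w|_{H^1(K)}^2\,\mathbf 1_{I_K}.
\]
The bound on $\int m_w$ follows from $|I_K|\le\Lambda h$.

Put $\rho(t)=\min\{t-a,b-t\}$. For $r\in[0,1]$, the Lipschitz function $f_r(t)=w(\Phi(t,r\rho(t)))$ on $[a,b]$ joins $w(a)$ to $w(b)$. By \eqref{eq:element}, for almost every $t$,
\[
|f_r'(t)|^2\lesssim\frac1{h^2}\sum_{K\in\T_{ij}}|w|_{H^1(K)}^2\,\mathbf 1_{\widehat K}(t,r\rho(t)).
\]
For fixed $t$, the set of $r$ with $(t,r\rho(t))\in\widehat K$ is empty unless $t\in I_K$, and its measure is at most $\min\{1,\Lambda h/\rho(t)\}\lesssim h/(h+\rho(t))$. Hence
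\[
\int_0^1(h+\rho(t))\,|f_r'(t)|^2\,dr\lesssim m_w(t).
\]
By the Cauchy--Schwarz inequality,
\[
|w(b)-w(a)|^2\le\int_a^b\frac{dt}{h+\rho}\ \int_a^b(h+\rho)\,|f_r'|^2\,dt .
\]
The first factor equals $2\log(1+\frac{b-a}{2h})\lesssim L$. Averaging over $r$ gives the claim.
\end{proof}

\begin{lemma}[Extension]\label{lem:ext}
Let $g$ be in the trace space of $V_i$ on $E_{ij}$, with $g(0)=g(\ell)=0$. Let $m$ be a density such that
\begin{equation}\label{eq:control}
|g(b)-g(a)|^2\le\int_{a-h}^{b+h}m\qquad\text{for all nodes $a<b$ of $\T_i$ on $E_{ij}$}.
\end{equation}
Then there is $z\in V_i$, supported in $\omega_{ij}$, with $z=g$ on $E_{ij}$, $z=0$ on $\partial\Omega_i\setminus E_{ij}$, and
\[
|z|_{H^1(\Omega_i)}^2\lesssim L\int m .
\]
\end{lemma}

\begin{proof}
Extend $g$ to an odd $2\ell$-periodic function, and define on $Q$
\[
\zeta(s,y)=\frac1{2y}\int_{s-y}^{s+y}g,\qquad \zeta(s,0)=g(s).
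\]
Since $g$ is odd about $0$ and about $\ell$, and has mean zero over a period, $\zeta$ vanishes on $\Sigma$. Let $z$ be the nodal interpolant of the function equal to $\zeta\circ\Phi^{-1}$ on $\Phi(Q)$ and to zero elsewhere. It has the required support and boundary values. An element $K\in\T_{ij}$ that is not contained in $\Phi(Q)$ meets $\Phi(\Sigma)$, because it is connected. Thus, for every $K\in\T_{ij}$, the nodal values of $z$ on $K$ are values of $\zeta$ on $\widehat K$.

Choose $(s_K,y_K)\in\widehat K$, and put $r_K=y_K+2\Lambda h$ and $J_K=[s_K-r_K,s_K+r_K]$. For $(s,y)\in\widehat K$, the interval $[s-y,s+y]$ lies in $J_K$ and fills all of it but a fraction $1-y/r_K\le3\Lambda h/r_K$. So $\zeta(s,y)$ differs from the mean of $g$ over $J_K$ by at most $(3\Lambda h/r_K)\osc_{J_K}g$. By \eqref{eq:element},
\[
|z|_{H^1(K)}^2\lesssim\frac{h^2}{r_K^2}\,(\osc_{J_K}g)^2 .
\]
The center of $J_K$ lies in $[0,\ell]$. Hence the values of $g$ on $J_K$ are, up to sign, values taken on $J_K\cap[0,\ell]$, and they include $0$ if $J_K\not\subset[0,\ell]$. Therefore $\osc_{J_K}g\le2\osc_{J_K\cap[0,\ell]}g$. The last oscillation is bounded by the difference of $g$ at two nodes within distance $h$ of $J_K$. As $r_K\ge2h$, \eqref{eq:control} gives $(\osc_{J_K}g)^2\le4\int_{|t-s_K|\le2r_K}m$. Summing over $K$,
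\[
|z|_{H^1(\Omega_i)}^2\lesssim\int_0^\ell m(t)\sum_{K:\,|t-s_K|\le2r_K}\frac{h^2}{r_K^2}\ dt .
\]
Every point $x$ of an element in the inner sum satisfies $h+|x-\gamma(t)|\lesssim r_K\lesssim H$. Since $|K|\sim h^2$, that sum is at most a constant times
\[
\int_{|x|\le CH}\frac{dx}{(h+|x|)^2}\lesssim L . \qedhere
\]
\end{proof}

\section{Bound for the projection operator}\label{sec:bound}

\begin{theorem}\label{thm:main}
In the two-dimensional setting of Section~\ref{sec:model}, let the partition be $\Lambda$-regular, as is the case for shape-regular subdomains. With vertex constraints and $\rho$-scaling, every $u\in\widetilde W(\Gamma')$ satisfies
\[
|P_Du|_{S'}^2\le C\Big(1+\log\frac Hh\Big)\Big(1+\log\frac Hh+\frac{\sigma_M\tau}{C_mh}\Big)|u|_{S'}^2 ,
\]
where $\sigma_M=\max_i\sigma_i$ and $C$ depends only on $\Lambda$ and the mesh constant $c$. In particular, \eqref{eq:source} holds.
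\end{theorem}

\begin{proof}
Extend each $u_{i,i}$ by the minimizer in \eqref{eq:min}, and let $e_{ij}=u_{i,i}-u_{i,j}$ on $E_{ij}$. Then
\begin{equation}\label{eq:energy}
|u|_{S'}^2=\sum_i\tau\sigma_i|u_{i,i}|_{H^1(\Omega_i)}^2+\frac{C_m}2\sum_i\sum_{j\in\Ei}\|e_{ij}\|_{L^2(E_{ij})}^2 .
\end{equation}
Let $v=P_Du$. By \eqref{eq:PD}, $v_{i,i}-v_{i,j}=\dd_{ij}(e_{ij}+e_{ji})$, so the membrane terms in the energy of $v$ add up to at most $4|u|_{S'}^2$. By \eqref{eq:min}, it remains to find extensions of the traces $v_{i,i}$ with small gradients.

Fix $i$ and $j\in\Ei$. On $E_{ij}$ we have $v_{i,i}=\dd_{ij}\,g$, where
\[
g=u_{i,i}-u_{j,i}=u_{i,i}-u_{j,j}+e_{ji}.
\]
The function $g$ lies in the trace space of $V_i$ and vanishes at both endpoints, by \eqref{eq:primal}.

On $E_{ij}$, the nodes of each mesh are at least $ch$ apart, and the endpoints belong to both meshes. So every node $p$ of $\T_i$ is an endpoint of an interval in $[0,\ell]$ of length $ch/2$ with no node of either mesh in its interior. Since $e_{ji}$ is linear on that interval,
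\[
e_{ji}(p)^2\lesssim\frac1h\int_{p-h}^{p+h}e_{ji}^2 ,
\]
where $e_{ji}$ is extended by zero. Combining this with Lemma~\ref{lem:trace} on both sides of the edge, we find that $g$ satisfies \eqref{eq:control} with
\[
m=C\big(L\,m_{u_{i,i}}+L\,m_{u_{j,j}}+h^{-1}e_{ji}^2\big).
\]
Lemma~\ref{lem:ext} now gives an extension $z_{ij}\in V_i$ of $g$ with
\[
|z_{ij}|_{H^1(\Omega_i)}^2\lesssim L^2\Big(|u_{i,i}|_{H^1(\omega_{ij})}^2+|u_{j,j}|_{H^1(\omega_{ji})}^2\Big)+\frac Lh\,\|e_{ji}\|_{L^2(E_{ij})}^2 .
\]

The function $z_i=\sum_{j\in\Ei}\dd_{ij}z_{ij}$ equals $v_{i,i}$ on $\Gamma_i$. By the bounded overlap of the sets $\omega_{ij}$, \eqref{eq:weights} and \eqref{eq:energy},
\begin{align*}
\sum_i\tau\sigma_i|z_i|_{H^1(\Omega_i)}^2
&\lesssim\sum_i\sum_{j\in\Ei}\tau\min\{\sigma_i,\sigma_j\}\,|z_{ij}|_{H^1(\Omega_i)}^2\\
&\lesssim L^2\sum_i\tau\sigma_i|u_{i,i}|_{H^1(\Omega_i)}^2+L\,\frac{\sigma_M\tau}h\sum_i\sum_{j\in\Ei}\|e_{ij}\|_{L^2(E_{ij})}^2\\
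&\lesssim L\Big(L+\frac{\sigma_M\tau}{C_mh}\Big)|u|_{S'}^2 .
\end{align*}
This proves the stated bound, and \eqref{eq:source} follows because $L\ge1$.
\end{proof}

The convergence rate follows by the standard algebraic argument of \cite{MDT}, which we include for completeness.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}, the eigenvalues of $M_{\rm BDDC}^{-1}\widehat S$ on $\widehat W(\Gamma')$ modulo constants lie between $1$ and $CL\,(L+\sigma_M\tau/(C_mh))$.
\end{corollary}

\begin{proof}
We have $M_{\rm BDDC}^{-1}\widehat S=E_DE_D^*$, where the adjoint is taken in the inner product $\langle\cdot,\cdot\rangle$ associated with $|\cdot|_{S'}$. The Rayleigh quotient at $w\in\widehat W(\Gamma')$ is thus $|E_D^*w|_{S'}^2/|w|_{S'}^2$. It is at most $\|E_D\|^2\le(1+\|P_D\|)^2$. It is at least $1$, because $|w|_{S'}^2=\langle E_Dw,w\rangle\le|w|_{S'}|E_D^*w|_{S'}$.
\end{proof}

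\begin{remark}\rm
The hypothesis $h=\mathcal O(\tau)$ in \cite[Lemma~4]{HCPWS} was not used. The dependence on $\tau/h$, however, cannot be removed in this setting. Take all conductivities equal to $\sigma$. Let $u_{j,i}$ be the hat function of a node of $\T_i$ interior to $E_{ij}$, and let all other components of $u$ vanish. Then $|u|_{S'}^2\lesssim C_mh$. On the other hand, $(P_Du)_{i,i}$ changes by $1/2$ along a side of an element, so $|P_Du|_{S'}^2\gtrsim\tau\sigma$ by \eqref{eq:element}. Hence $\|P_D\|^2\gtrsim\sigma\tau/(C_mh)$.
\end{remark}

\section{Conclusions}\label{sec:concl}

We have derived the two-dimensional BDDC bound of \cite{HCPWS} from two averages, one over paths and one over intervals, each of which contributes one logarithm. The membrane jump passes only through the second, which explains the improvement in the time step term. The argument is local to each edge, so on a $\Lambda$-regular partition neither the diameter of the extracellular subdomain nor its number of edges enters the bound. Both lemmas are specific to the plane, and we make no claim about three dimensions.

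\end{document}
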